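\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pd}{\mathcal{P}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Cat}{\textsc{SleepingCat}\xspace}
\newcommand{\CatB}{\textsc{SleepingCatBandit}\xspace}
\newcommand{\Fade}{\textsc{FadingCat}\xspace}

\title{A short regret analysis for online combinatorial optimization\\ with stochastic decision sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neu and Valko stated a regret bound of order $T^{2/3}$ for combinatorial semi-bandits with adversarial losses and randomly available actions. We derive their inequality, with its constants and for all values of its parameters, by summing one identity in two ways. The algorithm is Follow-the-Perturbed-Leader run on the last observed loss of each component, discounted by its age. It makes one oracle call per round, and its analysis uses no resampling, second moments or concentration. The proof in fact gives the stronger bound $2m\sqrt{dT(\log d+1)}$ for actions made of at most $m$ out of $d$ components. Changing the loss estimate is necessary, as we show that the original semi-bandit algorithm can suffer linear regret. We also prove Neu and Valko's theorem for restricted feedback, for their unchanged algorithm and with a better constant.
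\end{abstract}

\section{Introduction}
A learner that routes packets or recommends products cannot count on all of its options, since links fail and items sell out. Kanade, McMahan and Bryan~\cite{KMB09} modeled this by drawing the available actions from an unknown distribution while an adversary picks the losses. Neu and Valko~\cite{NV14} extended the model to actions that consist of at most $m$ out of $d$ components. Their main result~\cite[Theorem~3]{NV14} concerns \emph{semi-bandit} feedback. It states that an oracle-based algorithm, \CatB, with learning rate $\eta$ and resampling budget $M$, has regret
\begin{equation}\label{eq:target}
 R_T\le \frac{m(\log d+1)}{\eta}+2\eta Mm\sum_{t=1}^T Q_t+\frac{dT}{eM},
\end{equation}
where $Q_t\le d$ is defined in Section~\ref{sec:background}. The accompanying corollary is $R_T\le(2mdT)^{2/3}(\log d+1)^{1/3}$. Their argument combines two lemmas on Follow-the-Perturbed-Leader (FPL), a long second-moment calculation for products of waiting times, and a bias bound taken from the analysis of geometric resampling~\cite{NB13}.

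Rates of order $\sqrt T$ have since been obtained by heavier methods. For $m=1$, Saha, Gaillard and Valko~\cite{SGV20} reached this rate with a factor that is polynomial in $d$ when availabilities are independent. Schneider and Zimmert~\cite{SZ23} proved $\widetilde O(\sqrt{dT})$ for $m=1$ and any distribution, using epochs, rejection sampling and concentration of estimated probabilities. Liu, Wei and Zimmert~\cite{LWZ23} and van Erven et al.~\cite{EMOW25} obtained $\mathrm{poly}(d)\sqrt T$ for the more general linear contextual bandit problem. The latter algorithm is oracle-efficient, and its analysis goes through uniform convergence and a linear bandit algorithm that tolerates misspecification.

In this paper, we prove \eqref{eq:target} without estimating any probability. We feed FPL the last observed loss of each component and let this value fade geometrically until the component is played again. We call the method \Fade. Its analysis consists of two standard facts about FPL, both proved below, and two telescoping sums. The result is $R_T\le2m\sqrt{dT(\log d+1)}$. Neu and Valko noted that this rate would follow if the availability distribution were known, and we are not aware of an earlier oracle-efficient algorithm that attains it otherwise. Inequality~\eqref{eq:target} and its corollary then follow by comparison with the trivial regret bound.

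Our statement differs from \cite[Theorem~3]{NV14} in one respect: \emph{we prove \eqref{eq:target} for \Fade, not for \CatB}. For \CatB the inequality is false, as Appendix~\ref{app:lower} shows with three components and constant losses. The other principal result of that paper~\cite[Theorem~2]{NV14}, on \emph{restricted} feedback, needs no such change, and we prove it for the original algorithm \Cat.

\section{Background}\label{sec:background}
Let $\Sw\subseteq\{0,1\}^d$ satisfy $\|v\|_1\le m$ for all $v\in\Sw$, where $1\le m\le d$. Let $\Pd$ be an unknown distribution on the nonempty subsets of $\Sw$. (A round with nothing to choose is represented by $\{0\}$.) Each round $t=1,\dots,T$ runs as follows.
\begin{enumerate}
\item The environment picks a hidden loss vector $\ell_t\in[0,1]^d$, which may depend on all earlier rounds.
\item A set $\Sw_t\sim\Pd$ is drawn independently and revealed. Its available components form the set $\D_t=\{i: v_i=1\text{ for some }v\in\Sw_t\}$.
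\item The learner plays $V_t\in\Sw_t$ and loses $V_t^\top\ell_t$.
\item Under \emph{restricted} feedback the learner sees $\ell_{t,i}$ for $i\in\D_t$. Under \emph{semi-bandit} feedback it sees $\ell_{t,i}$ only where $V_{t,i}=1$.
\end{enumerate}
Let $\F_{t-1}$ be generated by everything that precedes the draw of $\Sw_t$, and write $\E_t=\E[\,\cdot\mid\F_{t-1}]$. Thus $\ell_t$ is $\F_{t-1}$-measurable, as in the calculations of~\cite{NV14}. Following that paper, we set
\[
 A_{t,i}=\mathbf 1\{i\in\D_t\},\qquad a_i=\E A_{t,i},\qquad
 Q_t=\sum_{i}\E[V_{t,i}\mid i\in\D_t]=\sum_i\frac{\E V_{t,i}}{a_i}.
\]
Components with $a_i=0$ are never used and are left out of all sums over $i$.

A policy $\pi$ maps each decision set to one of its elements. The regret is $R_T=\max_\pi R_T(\pi)$, where
\[
 R_T(\pi)=\E\sum_{t=1}^T\bigl(V_t-\pi(\Sw_t)\bigr)^\top\ell_t=\E\sum_{t=1}^T(p_t-u)^\top\ell_t .
\]
Here $p_t=\E_tV_t$, and $u=\E_t\pi(\Sw_t)\in[0,1]^d$ is a deterministic vector that does not depend on $t$. The learner never computes either of them.

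\section{Loss estimation by fading observations}\label{sec:estimates}
Both algorithms keep a vector $h_t\in[0,1]^d$ that is known before round $t$ and stands in for $\ell_t$, starting from $h_1=0$. Under restricted feedback, the Counting Asleep Times rule of~\cite{NV14} holds each observation until the next one arrives:
\begin{equation}\label{eq:cat}
 h_{t+1,i}=A_{t,i}\ell_{t,i}+(1-A_{t,i})h_{t,i}.
\end{equation}
An observation made in round $t$ is then counted $N_{t,i}=\min\{k\ge1:i\in\D_{t+k}\}$ times. This waiting time is independent of the first $t$ rounds and has mean $1/a_i$.

Under semi-bandit feedback, we hold an observation until the component is next \emph{played}, and discount it at a rate $\gamma>0$:
\begin{equation}\label{eq:fade}
 h_{t+1,i}=\frac{V_{t,i}\ell_{t,i}+(1-V_{t,i})h_{t,i}}{1+\gamma}.
\end{equation}
For intuition, suppose that a component were played with a constant probability $p$. An observation would then receive expected total weight $\sum_{k\ge1}(1-p)^{k-1}(1+\gamma)^{-k}=1/(p+\gamma)$. The real probability may fall while we wait, which lengthens the wait. We will choose $\gamma$ so that the observation fades at least as fast as the probability can fall.

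Rule~\eqref{eq:fade} draws on several earlier ideas besides~\eqref{eq:cat}. Replacing an inverse probability by a waiting time is the idea of geometric resampling~\cite{NB13,NB16}, and $1/(p+\gamma)$ is the implicit exploration weight of Koc\'ak et al.~\cite{KNVM14}. Wei and Luo~\cite{WL18} used last observed losses as predictions alongside importance weights. Zimmert and Marinov~\cite{ZM24} showed, with a different update, that ordinary adversarial bandits can be learned without importance weights.

\section{Algorithms \& their analyses}
Both algorithms are instances of FPL~\cite{Han57,KV05}. With $H_t=h_1+\dots+h_t$ and $\eta>0$, they play
\[
 V_t=\argmin_{v\in\Sw_t}v^\top(\eta H_t-Z_t),
\]
where $Z_t$ is a fresh vector of independent exponential variables with mean one. Ties have probability zero. Hence $p_t=p(H_t)$ for the deterministic map
\[
 p(x)=\E_{S,Z}\Bigl[\argmin_{v\in S}v^\top(\eta x-Z)\Bigr],\qquad (S,Z)\sim(\Sw_1,Z_1).
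\]
If $a_i>0$ then $p_i(x)>0$, because a large enough $Z_i$ forces the use of component $i$ whenever it is available.

We need two properties of this map. The first is the be-the-leader inequality of~\cite{KV05}.

\begin{lemma}\label{lem:leader}
For any vectors $h_1,\dots,h_n$ and any policy $\pi$,
\[
 \sum_{t=1}^n\bigl(p(H_t)-u\bigr)^\top h_t\le\frac{m(\log d+1)}{\eta}.
\]
\end{lemma}
\begin{proof}
Fix $S$ and $Z$, put $H_0=0$, and let $v_t$ attain $\phi_t=\min_{v\in S}v^\top(\eta H_t-Z)$. Since $v_t$ is also a candidate for $\phi_{t-1}$, we have $\eta v_t^\top h_t\le\phi_t-\phi_{t-1}$. Therefore
\[
 \eta\sum_{t=1}^n v_t^\top h_t\le\phi_n-\phi_0\le\eta\,\pi(S)^\top H_n+m\max_iZ_i .
\]
Average over $S$ and $Z$, and use $\E\max_iZ_i=\sum_{k=1}^d1/k\le\log d+1$.
\end{proof}

The second says that probabilities fall slowly. Its proof is the usual shift of the perturbation~\cite{KV05,NB16}.

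\begin{lemma}\label{lem:stable}
If $x\in\mathbb R^d$ and $h\in[0,c]^d$, then $p_i(x+h)\ge(1-\eta mc)\,p_i(x)$ for every $i$.
\end{lemma}
\begin{proof}
Fix $S$ and $v\in S$, and let $w_j=\eta v_jh_j$. If $v$ is the unique minimizer for $(x,Z)$, then it is also the unique minimizer for $(x+h,Z+w)$: its score is unchanged, and no score decreases. Translating a subset of $[0,\infty)^d$ by $w$ multiplies its probability under $Z$ by $e^{-\|w\|_1}\ge1-\eta mc$. Sum over the $v\in S$ with $v_i=1$ and average over $S$.
\end{proof}

For the analysis, we let the game continue after round $T$ with $\ell_t=0$. Fix a policy $\pi$. By Lemma~\ref{lem:leader}, for every $n\ge T$,
\begin{equation}\label{eq:split}
 R_T(\pi)\le\frac{m(\log d+1)}{\eta}+\sum_i\Delta_i(n),\qquad
 \Delta_i(n)=\E\sum_{t=1}^n(p_{t,i}-u_i)(\ell_{t,i}-h_{t,i}).
\end{equation}
It remains to bound $\Delta_i(n)$ as $n\to\infty$, one component at a time.

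\subsection{Algorithm for restricted feedback}
FPL with rule~\eqref{eq:cat} is the algorithm \Cat. The following is \cite[Theorem~2]{NV14} with its second term halved. It is not needed for the semi-bandit result.

\begin{theorem}\label{thm:restricted}
For every $\eta>0$, \Cat satisfies
\[
 R_T\le\frac{m(\log d+1)}{\eta}+\eta m\sum_{t=1}^TQ_t .
\]
\end{theorem}
\begin{proof}
Fix a component and drop its index. We have $\ell_t=h_t=0$ for $t>T+N_T$, and $\E N_T<\infty$, so dominated convergence lets us take $n=\infty$. The stored value is zero in the first available round, and a loss observed in round $t$ is the stored value in the next available round, $t+N_t$. Since $\E_tA_t=a$,
\[
 a\,\Delta(\infty)=\E\sum_{t\ge1}A_t(p_t-u)(\ell_t-h_t)=\E\sum_{t=1}^TA_t\ell_t\,(p_t-p_{t+N_t}).
\]
Lemma~\ref{lem:stable} with $c=N_t$ gives $p_t-p_{t+N_t}\le\eta mN_tp_t$. As $\E_t[A_tN_t]=1$, we get $\Delta(\infty)\le\eta m\sum_{t=1}^T\E p_t/a$. Insert this in~\eqref{eq:split}.
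\end{proof}

\subsection{Algorithm for semi-bandit feedback}
\Fade is FPL with rule~\eqref{eq:fade} and $\gamma=\eta m$. Each round costs one call to the optimization oracle and $O(d)$ further operations.

\begin{theorem}\label{thm:main}
For every $\eta>0$, \Fade satisfies
\[
 R_T\le\frac{m(\log d+1)}{\eta}+\eta mdT .
\]
\end{theorem}
\begin{proof}
Every entry of $h_{t+1}$ lies in $[0,1/(1+\gamma)]$. Since $1-\eta m/(1+\gamma)=1/(1+\gamma)$, Lemma~\ref{lem:stable} gives
\begin{equation}\label{eq:slow}
 p_{t,i}\le(1+\gamma)\,p_{t+1,i}.
\end{equation}
In particular, each $1/p_{t,i}$ is a bounded random variable. Now fix a component and drop its index. Taking the conditional expectation of~\eqref{eq:fade} yields the identity
\begin{equation}\label{eq:key}
 p_t(\ell_t-h_t)=(1+\gamma)\,\E_th_{t+1}-h_t .
\end{equation}

First, divide \eqref{eq:key} by $p_t$ and apply~\eqref{eq:slow}:
\[
 \ell_t-h_t\ge\E_t\Bigl[\frac{h_{t+1}}{p_{t+1}}\Bigr]-\frac{h_t}{p_t}.
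\]
The right side telescopes in expectation, and $h_1=0$. Hence
\begin{equation}\label{eq:optimism}
 \E\sum_{t=1}^nh_t\le\E\sum_{t=1}^n\ell_t\le T .
\end{equation}

Second, sum \eqref{eq:key} as it stands. By \eqref{eq:optimism} and $u\ge0$, the term of $\Delta(n)$ that contains $u$ is nonpositive, so
\[
 \Delta(n)\le\E\sum_{t=1}^np_t(\ell_t-h_t)
 =\gamma\,\E\sum_{t=1}^nh_t+(1+\gamma)\,\E h_{n+1}
 \le\gamma T+(1+\gamma)^{T-n}.
\]
The last step uses \eqref{eq:optimism} and the fact that $h_{t+1}\le h_t/(1+\gamma)$ for $t>T$. Insert this in~\eqref{eq:split} and let $n\to\infty$.
\end{proof}

The bounds stated in~\cite{NV14} are consequences of this theorem. We begin with~\eqref{eq:target}, for which a single tuning serves all values of $\eta$ at once.

\begin{corollary}\label{cor:target}
Let $M>0$. \Fade with learning rate $1/(emM)$ satisfies, for every $\eta>0$,
\[
 R_T\le \frac{m(\log d+1)}{\eta}+2\eta Mm\sum_{t=1}^T Q_t+\frac{dT}{eM}.
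\]
\end{corollary}
\begin{proof}
Put $\theta=2\eta Mm$. Theorem~\ref{thm:main} and the range of the losses give, respectively,
\[
 R_T\le\frac{e\theta}{2}\cdot\frac{m(\log d+1)}{\eta}+\frac{dT}{eM}
 \qquad\text{and}\qquad
 R_T\le\sum_{t=1}^T\E\|V_t\|_1\le\sum_{t=1}^TQ_t .
\]
If $\theta\ge1$, the second bound suffices. Otherwise, average the two with weights $1-\theta$ and $\theta$, and note that $e\theta(1-\theta)/2\le e/8<1$.
\end{proof}

\begin{corollary}\label{cor:tuned}
With $\eta=\sqrt{(\log d+1)/(dT)}$, \Fade satisfies
\[
 R_T\le\min\Bigl\{mT,\ 2m\sqrt{dT(\log d+1)}\Bigr\}\le(2mdT)^{2/3}(\log d+1)^{1/3}.
\]
\end{corollary}
\begin{proof}
The first inequality combines Theorem~\ref{thm:main} with the trivial bound. By $\min\{x,y\}\le x^{1/3}y^{2/3}$, the minimum is at most $(4m^3dT^2(\log d+1))^{1/3}$. Finally, $m\le d$.
\end{proof}

Neu and Valko also give refinements for the case that $a_i\ge\beta$ for all $i$, by substituting $Q_t\le1/\beta$ into their theorems. For general $m$ the valid estimate is $Q_t\le m/\beta$, and it can be substituted into Theorem~\ref{thm:restricted} and Corollary~\ref{cor:target} in the same way.

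\appendix
\section{A lower bound for \CatB}\label{app:lower}
This appendix explains why the loss estimate had to change. None of the proofs above depends on it.

\CatB plays $V_t=\argmin_{v\in\Sw_t}v^\top(\eta\widehat L_{t-1}-Z_t)$, where
\[
 \widehat L_{t,i}=\sum_{s=1}^t\ell_{s,i}K_{s,i}N_{s,i}V_{s,i}.
\]
For a played component $i$, the variable $K_{s,i}$ counts independent repetitions of the FPL draw \emph{on the current set} $\Sw_s$ until $i$ is chosen again, capped at $M$.\footnote{The display defining these repetitions in the arXiv version of~\cite{NV14} omits $\eta$. We read them as copies of the actual draw, as the analysis there requires.} We use only that $1\le K_{s,i}\le M$ and $\E[K_{s,i}V_{s,i}\mid\F_{s-1},\Sw_s]\le1$.

Let $q(S)$ be the probability of choosing component $i$ from the set $S$ in a given round. The term $dT/(eM)$ in~\eqref{eq:target} comes from the inequality $q(1-q)^M\le1/(eM)$. With random sets, however, the bias involves $q(S')(1-q(S))^M$ for two independent sets $S$ and $S'$, and this need not be small. A component that is almost never chosen from one set then looks too cheap in another.

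\begin{proposition}
Let $d=3$, $m=1$ and $\ell_t=(0,\tfrac12,1)$ for all $t$. Let $\Sw_t$ be $\{e_1,e_3\}$ with probability $3/4$ and $\{e_2,e_3\}$ otherwise. For every $\eta>0$ and every integer $M\ge1$, \CatB has
\[
 R_T\ge\frac{T}{48}-\frac{\log T}{12\eta}-\frac{M+1}{6}.
\]
\end{proposition}

For $\eta$ of order $T^{-2/3}$ and $M$ of order $T^{1/3}$, as chosen in~\cite{NV14}, this is $T/48-o(T)$, while the right side of~\eqref{eq:target} is $O(T^{2/3})$.

\begin{proof}
Let $B=\sum_{t=1}^TA_{t,2}V_{t,3}$ count the rounds in which $e_3$ is preferred to $e_2$. Comparison with the policy that never plays $e_3$ gives $R_T\ge\E B/2$.

We first bound $X=\widehat L_{T,3}$. Note that $N_{t,3}=1$ and $\widehat L_{t,1}=0$ for all $t$. The rounds with set $\{e_2,e_3\}$ add at most $T/4$ to $X$ in expectation. Of the other rounds, those that start with $\widehat L_{t-1,3}\le(\log T)/\eta$ add at most $(\log T)/\eta+M$ in total. In each remaining round, playing $e_3$ requires $Z_{t,3}>\log T$, which has probability $1/T$, and adds at most $M$. Thus
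\[
 \E X\le T/4+(\log T)/\eta+2M .
\]

Next, define
\[
 Y_t=\frac12\sum_{s=1}^{t-1}V_{s,2}\min\{N_{s,2},t-s\},\qquad
 W=N_{0,2}+\sum_{s=1}^TA_{s,2}V_{s,3}N_{s,2}.
\]
Then $Y_t$ is $\F_{t-1}$-measurable, $Y_t\le\widehat L_{t-1,2}$, and $\E W=4+4\,\E B$. Cutting the interval $[0,t]$ at the rounds in which component 2 is available gives, for $t\le T$,
\[
 t\le N_{0,2}+\sum_{s=1}^{t-1}A_{s,2}\min\{N_{s,2},t-s\}\le W+2Y_t ,
\]
where we used $A_{s,2}=V_{s,2}+A_{s,2}V_{s,3}$. So the event $G_t=\{Y_t\ge\widehat L_{t-1,3}\}\in\F_{t-1}$ can fail only for $t<W+2X$. On $G_t$, the set $\{e_2,e_3\}$ appears with conditional probability $1/4$, and $e_3$ is then played with probability at least $1/2$. Therefore
\[
 8\,\E B\ge\sum_{t=1}^T\mathbb P(G_t)\ge T-\E W-2\,\E X
 \ge\frac T2-4\,\E B-\frac{2\log T}{\eta}-4(M+1).
\]
Rearranging and using $R_T\ge\E B/2$ proves the claim.
\end{proof}

\end{document}
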